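\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\numberwithin{thm}{section}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Matching upper and lower bounds for the Bregman divergence of spectral functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F=f\circ\lambda$ be a convex function of the eigenvalues or singular values of a matrix. We determine, up to absolute constants, the best upper and lower bounds for its Bregman divergence in terms of a unitarily invariant norm, for every $f$, every such norm, every base point and every distance. Each bound consists of the corresponding bound for $f$ and an explicit weighted matching problem, so that direct sums of $2\times2$ matrices are always extremal up to constants. We obtain a sharp stability estimate for von Neumann's trace inequality, a necessary and sufficient condition for strong convexity of $F$, and a reduction of the moduli of convexity and smoothness of every separable unitary ideal to $2\times2$ blocks.
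\end{abstract}

\section{Introduction}

Error estimates for variational regularization, mirror descent and related methods usually come out in terms of the Bregman divergence
\[
\Delta_\F^\xi(y,x)=\F(y)-\F(x)-\ip{\xi}{y-x},\qquad \xi\in\partial\F(x),
\]
of a convex functional $\F$, and must then be converted into estimates of a norm. For powers of the norm this is done by the inequalities of Xu and Roach \cite{XR}. Sprung \cite{Sp} reproved them with the aim of reaching other functionals. His tools are the moduli $\rho_{\F,x}^\xi(\tau)$ and $\delta_{\F,x}^\xi(\tau)$, the supremum and infimum of the divergence over $\norm{y-x}=\tau$, and a chain rule that handles functions of the norm.

When the unknown is a matrix, the usual functionals are \emph{spectral functions} $F=f\circ\lambda$, where $f$ is symmetric and $\lambda$ lists the eigenvalues or singular values. Examples are the von Neumann entropy and all unitarily invariant norms. Convexity, conjugates and subgradients pass from $f$ to $F$ by the work of Lewis \cite{Le1,Le2}; see \cite{BBC} for a recent general framework. Much less is known about quantitative bounds. There are sharp results for the entropy \cite{HOT} and the Schatten norms \cite{TJ1,BCL}, on which the matrix learning bounds of \cite{KST} rest. Local quadratic growth is studied in \cite{CDZ}, with constants depending on the matrix. In \cite[Section 2.2]{ALT} it is conjectured that strong convexity always passes from $f$ to $F$ up to a constant. In Banach space theory the corresponding question, how the unitary ideal $S_E$ compares with the symmetric sequence space $E$, goes back to Arazy \cite{Ar}. Uniform convexity lifts as a qualitative property \cite{KSC}, and moduli of power type lift if $E$ is $p$-convex and $q$-concave with constants one \cite{TJ2}; see also \cite{GTJ} and the survey \cite{CK}.

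Here we compute both moduli of every convex spectral function, at every point and in every unitarily invariant norm. Let $\Xi\in\partial F(X)$, $x=\lambda(X)$ and $\xi=\lambda(\Xi)$. For a pair of indices $e=\{i,j\}$ put $x_e=|x_i-x_j|$ and $\xi_e=|\xi_i-\xi_j|$. For Hermitian matrices, Theorem \ref{thm:main} states that
\begin{align}
\rho_{F,X}^\Xi(\tau)&\approx \rho_{f,x}^\xi(\tau)+\sup_{M,\ \norm h\le\tau}\ \sum_{e\in M}\frac{\xi_e h_e^2}{\max\{h_e,x_e\}},\label{eq:intro1}\\
\delta_{F,X}^\Xi(\tau)&\approx\min\Big\{\delta_{f,x}^\xi(\tau),\ \inf_{M,\ \norm h\ge\tau,\ h_e\le x_e}\ \sum_{e\in M}\frac{\xi_e}{x_e}h_e^2\Big\},\label{eq:intro2}
\end{align}
where $M$ runs over families of disjoint pairs and $h=(h_e)_{e\in M}$ is positive. The equivalence holds up to an absolute factor in \eqref{eq:intro1} and up to an absolute rescaling of $\tau$ in \eqref{eq:intro2}. No smoothness, growth or spectral gap assumption is made. The right-hand sides are realized by direct sums of $1\times1$ and $2\times2$ matrices, so larger blocks never change the moduli by more than these constants. In particular we can decide exactly when the conjecture of \cite{ALT} holds. It holds for all trace functions, even with an arbitrary modulus, and it fails in general.

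The divergence of $F$ is the sum of a divergence of $f$ and the defect in von Neumann's trace inequality, and the work lies in bounding this defect from above. We write a perturbation as an integral over the levels $t$ of its singular values, and at level $t$ we separate the entries that couple eigenvalues of $X$ at distance $O(t)$ from the others. Both parts are compared with matchings, and a greedy selection merges the matchings of all levels into one. Lower bounds follow by the duality of \cite{Za,Sp}. The quotients $\xi_e/x_e$ are familiar from the Hessian formula of Lewis and Sendov \cite{LS}. Smooth cut-offs in the spectral distance are used for operator functions by Aleksandrov and Peller \cite{AP}, and letting the cut-off depend on the level is reminiscent of Cwikel's argument \cite{Cw}. We have not tried to optimize the constants.

Section \ref{sec:tools} collects the facts we need about spectral functions. Section \ref{sec:moduli} introduces the matching moduli. The estimate for the defect is proved in Section \ref{sec:defect}, and Section \ref{sec:appl} contains the main theorem and its consequences.

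\section{Tools from convex analysis}\label{sec:tools}

Let $n\ge2$. We treat two settings in parallel.
\begin{itemize}
\item[(H)] $\M$ is the space of Hermitian $n\times n$ matrices, $\lambda(A)$ is the nonincreasing vector of eigenvalues, and $W$ is the group of permutations of $\R^n$.
\item[(S)] $\M$ is the space of complex $n\times n$ matrices, $\lambda(A)=s(A)$ is the nonincreasing vector of singular values, and $W$ is the group of signed permutations.
\end{itemize}
We regard $\M$ as a real space with pairing $\ip AB=\operatorname{Re}\tr A^*B$. A vector $x$ is \emph{ordered} if $\lambda(\diag x)=x$. We fix a \emph{symmetric} norm $\norm\cdot$ on $\R^n$, that is, one invariant under signed permutations, and put $\norm A=\norm{s(A)}$. Every unitarily invariant norm arises in this way. Shorter vectors are padded with zeros, and $\norm\cdot_*$ is the dual norm. The trace, Frobenius and operator norms are $\norm\cdot_1$, $\norm\cdot_2$ and $\norm\cdot_\infty$.

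Throughout, $f\colon\R^n\to\R\cup\{\infty\}$ is proper, convex, lower semicontinuous and $W$-invariant, and $F=f\circ\lambda$. The first three of the following facts are in \cite{Bh}, and the last is in \cite{Le1,Le2}.

\begin{lem}\label{lem:known}
\begin{enumerate}
\item $\ip AB\le\ip{\lambda(A)}{\lambda(B)}$ (von Neumann). In (H), the sum of the $k$ largest eigenvalues of $A$ is the maximum of $\tr PA$ over orthogonal projections $P$ of rank $k$ (Ky Fan).
\item $\norm{\lambda(A)-\lambda(B)}\le\norm{A-B}$ (Mirsky).
\item The dual norm on $\M$ is $\norm{s(\cdot)}_*$. Passing to a block diagonal part does not increase the norm.
\item $F$ is convex and lower semicontinuous, and $F^*=f^*\circ\lambda$. Moreover $\Xi\in\partial F(X)$ if and only if $\lambda(\Xi)\in\partial f(\lambda(X))$ and there are unitaries $U,V$, equal in (H), with $U^*XV=\diag\lambda(X)$ and $U^*\Xi V=\diag\lambda(\Xi)$.
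\end{enumerate}
\end{lem}

By unitary invariance we may therefore always assume that
\[
X=\diag x,\qquad \Xi=\diag\xi,\qquad x,\xi\text{ ordered}.
\]
For any two ordered vectors we define the \emph{defect}
\[
G_x^\xi(H)=\ip{\xi}{\lambda(X+H)}-\ip{\Xi}{X+H}\ge0,\qquad H\in\M .
\]
If $\xi\in\partial f(x)$, the definitions give
\begin{equation}\label{eq:split}
\Delta_F^\Xi(X+H,X)=\Delta_f^\xi\big(\lambda(X+H),x\big)+G_x^\xi(H).
\end{equation}

For $a\colon[0,\infty)\to[0,\infty]$ and $\eta\ge0$ let $a^*(\eta)=\sup_{t\ge0}[\eta t-a(t)]$. An inequality between such conjugates can be inverted as follows.

\begin{lem}\label{lem:invert}
If $a^*\le Kb^*$ for some $K>0$ and $b(t)/t$ is nondecreasing, then $a(\tau)\ge b(\tau/(K+1))$ for all $\tau>0$.
\end{lem}
\begin{proof}
Let $t_0=\tau/(K+1)$ and let $\eta$ be finite with $0\le\eta\le b(t_0)/t_0$. Since $\eta t\le b(t)$ for $t\ge t_0$, we have $b^*(\eta)\le\eta t_0$. Hence $a(\tau)\ge\eta\tau-a^*(\eta)\ge\eta t_0$. Take the supremum over $\eta$.
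\end{proof}

\section{Moduli of smoothness and convexity}\label{sec:moduli}

We use the moduli of a functional from \cite[Definition 3.3]{Sp} and the classical moduli of a space.

\begin{defi}
Let $\X$ be a Banach space of dimension at least two, $\F$ a convex function on $\X$ and $\xi\in\partial\F(x)$. Put
\[
\rho_{\F,x}^\xi(\tau)=\sup_{\norm{y-x}=\tau}\Delta_\F^\xi(y,x),\qquad
\delta_{\F,x}^\xi(\tau)=\inf_{\norm{y-x}=\tau}\Delta_\F^\xi(y,x),
\]
and, with $u,v$ ranging over unit vectors,
\[
\rho_\X(\tau)=\sup\tfrac12\big(\norm{u+\tau v}+\norm{u-\tau v}\big)-1,\qquad
\delta_\X(\varepsilon)=\inf_{\norm{u-v}=\varepsilon}\big(1-\tfrac12\norm{u+v}\big),
\]
where $\delta_\X(\varepsilon)=\infty$ for $\varepsilon>2$.
\end{defi}

\begin{lem}\label{lem:moduli}
\begin{enumerate}
\item $\rho_{\F,x}^\xi(\tau)/\tau$ and $\delta_{\F,x}^\xi(\tau)/\tau$ are nondecreasing.
\item $(\delta_{\F,x}^\xi)^*=\rho_{\F^*,\xi}^x$, where the right side refers to the dual norm.
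\item If $\xi_x\in\partial\norm\cdot(x)$ for each unit vector $x$, then $\rho_\X\le\sup_{\norm x=1}\rho_{\norm\cdot,x}^{\xi_x}\le2\rho_\X$.
\item $(2\delta_\X)^*=2\rho_{\X^*}$, and $\delta_\X(\varepsilon)/\varepsilon$ is nondecreasing.
\end{enumerate}
\end{lem}
\begin{proof}
See \cite[Propositions 3.7, 3.9 and 3.5]{Sp} and \cite[Section 1.e]{LT}.
\end{proof}

The next two quantities depend only on the vectors $x,\xi$ and on the norm.

\begin{defi}
An \emph{edge} is a pair $e=\{i,j\}\subset\{1,\dots,n\}$, for which we put $x_e=|x_i-x_j|$ and $\xi_e=|\xi_i-\xi_j|$. In (S), singletons $e=\{i\}$ are edges too, with $x_e=x_i$ and $\xi_e=\xi_i$. A \emph{matching} $M$ is a set of disjoint edges, and a \emph{weighted matching} $(M,h)$ carries weights $h_e>0$, $e\in M$. With $\psi(h,a)=h^2/\max\{h,a\}$, the \emph{matching moduli} are
\begin{align*}
\Theta_x^\xi(\tau)&=\sup\Big\{\sum_{e\in M}\xi_e\,\psi(h_e,x_e):\ \norm h\le\tau\Big\},\\
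\vartheta_x^\xi(\tau)&=\inf\Big\{\sum_{e\in M}\frac{\xi_e}{x_e}h_e^2:\ \norm h\ge\tau,\ h_e\le x_e\text{ for all }e\in M\Big\}.
\end{align*}
Here $(M,h)$ runs over all weighted matchings and $\inf\emptyset=\infty$. We write $\M_M$ for the space of $A\in\M$ such that $A_{ij}=0$ whenever $i\ne j$ and $\{i,j\}\notin M$.
\end{defi}

Scaling the weights down shows that $\vartheta_x^\xi(\tau)/\tau^2$ is nondecreasing. Both moduli are realized by block diagonal matrices.

\begin{prop}\label{prop:test}
Let $(M,h)$ be a weighted matching.
\begin{enumerate}
\item There is $H\in\M_M$ with $\norm H\le\norm h$ and $G_x^\xi(H)\ge\frac19\sum_{e\in M}\xi_e\psi(h_e,x_e)$.
\item If $h_e\le x_e$ for all $e\in M$, there is $Y\in\M_M$ with $\lambda(Y)=x$, $\norm{Y-X}\ge\norm h$ and $\ip{\Xi}{X-Y}\le\sum_{e\in M}\xi_eh_e^2/x_e$.
\end{enumerate}
\end{prop}
\begin{proof}
\emph{Claim} 1: Put $H_{ij}=H_{ji}=h_e/2$ for pairs $e=\{i,j\}\in M$, put $H_{ii}=\mathrm i h_e/2$ for singletons $e=\{i\}\in M$, and let the other entries vanish. Each $h_e/2$ contributes at most two singular values, so $\norm H\le\norm h$. Also $\ip\Xi H=0$.

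For a pair $i<j$ the block of $X+H$ has eigenvalues $x_i+g_e$ and $x_j-g_e$, where $g_e=\frac12((x_e^2+h_e^2)^{1/2}-x_e)$. For a singleton it has modulus $x_i+g_e$, where $g_e=(x_e^2+h_e^2/4)^{1/2}-x_e$. In both cases $g_e\ge\psi(h_e,x_e)/9$. Since $\ip\xi{\lambda(X+H)}\ge\ip\xi y$ for every $y\in W\lambda(X+H)$, we get $G_x^\xi(H)\ge\sum_e\xi_eg_e$.

\emph{Claim} 2: For a pair, conjugate the block of $X$ by a rotation with $\sin\theta=h_e/x_e$. The difference has the singular value $h_e$ twice, and the block contributes $\xi_ex_e\sin^2\theta=\xi_eh_e^2/x_e$ to $\ip\Xi{X-Y}$. For a singleton, multiply $x_i$ by a unimodular $z$ with $|z-1|=h_e/x_e$. The difference has modulus $h_e$, and the contribution is $\xi_eh_e^2/(2x_e)$.
\end{proof}

The two moduli are dual to each other. The symbol $\Theta_\xi^x$ will always refer to the dual norm.

\begin{prop}\label{prop:dual}
We have $\Theta_\xi^x\le4(\vartheta_x^\xi)^*$.
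\end{prop}
\begin{proof}
Let $(M,u)$ be a weighted matching with $\norm u_*\le\eta$. Edges with $x_e=0$ contribute nothing to $\sum_ex_e\psi(u_e,\xi_e)$ and can be deleted. Put $h_e=x_eu_e/(2\max\{u_e,\xi_e\})\le x_e$. Then $h_eu_e=\frac12x_e\psi(u_e,\xi_e)$ and $\xi_eh_e^2/x_e\le\frac14x_e\psi(u_e,\xi_e)$. Hence
\[
\frac14\sum_ex_e\psi(u_e,\xi_e)\le\sum_eh_eu_e-\sum_e\frac{\xi_e}{x_e}h_e^2\le\eta\norm h-\vartheta_x^\xi(\norm h)\le(\vartheta_x^\xi)^*(\eta).\qedhere
\]
\end{proof}

\section{The defect in von Neumann's inequality}\label{sec:defect}

From now on $C_0=2^{14}$ and $C_1=10^6$. The following estimate involves neither $f$ nor the norm.

\begin{thm}\label{thm:defect}
Let $x,\xi$ be ordered, let $H\in\M$ have singular values $\sigma_1,\dots,\sigma_n$, and put
\[
T=\max\sum_{e\in M}\xi_e\,\psi(\sigma_{l(e)},x_e),
\]
where the maximum is over all matchings $M$ and injective labellings $l\colon M\to\{l:\sigma_l>0\}$. Then $G_x^\xi(H)\le C_0T$. In particular $G_x^\xi(H)\le C_0\Theta_x^\xi(\norm H)$.
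\end{thm}

We prepare the proof by four lemmas, all in the setting (H). For $t>0$ let $Q_t$ be the spectral projection of $|H|$ for $(t,\infty)$, and put $V_t=\operatorname{sgn}(H)Q_t$ and $N(t)=\tr Q_t$. Thus
\[
H=\int_0^\infty V_t\,dt,\qquad |H|=\int_0^\infty Q_t\,dt .
\]
Further define
\[
w_e(t)=\frac{\xi_e}{\max\{t,x_e\}},\qquad
\nu(t)=\max_{|M|\le N(t)}\sum_{e\in M}w_e(t),\qquad
\I=\int_0^\infty t\,\nu(t)\,dt,
\]
where $M$ runs over matchings.

A \emph{greedy selection} goes through finitely many candidates in order of decreasing value and accepts each one that is in conflict with no candidate accepted before. Every rejected candidate is then in conflict with an accepted one of at least the same value. Two edges are in conflict if they intersect.

In $\I$ every level may choose its own matching. The first lemma shows that one matching does almost as well.

\begin{lem}\label{lem:merge}
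We have $\I\le3T$.
\end{lem}
\begin{proof}
Select greedily among the pairs $(e,l)$ with $\sigma_l>0$, with value $v(e,l)=\xi_e\psi(\sigma_l,x_e)=\sigma_l^2w_e(\sigma_l)$. Two pairs are in conflict if their edges intersect or their labels agree. Let $a_i$ be the value of the accepted pair whose edge contains $i$, and $b_l$ the value of the accepted pair with label $l$; these numbers are zero if there is no such pair. Then
\[
\sum_ia_i\le2T,\qquad\sum_lb_l\le T,\qquad v(\{i,j\},l)\le\max\{a_i,a_j,b_l\}.
\]
Let $t_i=\max\{\sigma_l:b_l<a_i\}$, with $\max\emptyset=0$.

Fix $t$ and a matching $M$ with $|M|\le N(t)$, and give its edges distinct labels $l$ with $\sigma_l>t$. Consider $e=\{i,j\}\in M$ with label $l$, where $a_i\ge a_j$. Note that $t\,w_e(t)$ is nondecreasing in $t$. If $a_i\le b_l$, then
\[
t\,w_e(t)\le v(e,l)/\sigma_l\le b_l/\sigma_l .
\]
Otherwise $t<\sigma_l\le t_i=\sigma_{l'}$ for some $l'$ with $b_{l'}<a_i$, and
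\[
t\,w_e(t)\le v(e,l')/t_i\le a_i/t_i .
\]
Therefore
\[
t\,\nu(t)\le\sum_{l:\,\sigma_l>t}\frac{b_l}{\sigma_l}+\sum_{i:\,t_i>t}\frac{a_i}{t_i},
\]
and integration gives $\I\le\sum b_l+\sum a_i\le3T$.
\end{proof}

Next we split $H$. Let $\chi(u)=2(1-|u|/2)_+-(1-|u|)_+$, so that $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. For any matrix $A$ put
\[
(K_tA)_{ij}=\chi\big((x_i-x_j)/t\big)A_{ij}.
\]
The function $(1-|u|)_+$ is the Fourier transform of a probability measure. Hence $K_tA$ is an integral of the matrices $e^{\mathrm isX}Ae^{-\mathrm isX}$ against a measure of total variation at most $3$, and $K_t$ has norm at most $3$ with respect to both $\norm\cdot_1$ and $\norm\cdot_\infty$. We write $H=H'+H''$ with the Hermitian matrices
\[
H'=\int_0^\infty K_tV_t\,dt,\qquad H''=\int_0^\infty(1-K_t)V_t\,dt .
\]
For $e=\{i,j\}$ let $|H''_e|=|H''_{ij}|$. Only the levels $t<x_e$ contribute to this entry, so it vanishes if $x_e=0$.

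\begin{lem}\label{lem:far}
We have $\displaystyle\sum_{e:\,x_e>0}\frac{\xi_e}{x_e}|H''_e|^2\le128\,\I$.
\end{lem}
\begin{proof}
Fix $\omega>0$ and let $\mathcal E_\omega$ be the set of edges with $x_e>0$ and $\xi_e/x_e>\omega$. Select a matching greedily in $\mathcal E_\omega$, with values $x_e$. Let $y_i$ be the value of the accepted edge containing $i$, or zero if there is none. Let $R_t$ be the coordinate projection onto $\{i:y_i>t\}$, and put
\[
L_t=(1-K_t)(R_tV_t),\qquad L=\int_0^\infty L_t\,dt .
\]
Every $e\in\mathcal E_\omega$ can be written as $\{i,j\}$ with $y_i\ge x_e$. Then $L_{ij}=H''_{ij}$, because only the levels $t<x_e$ contribute to either entry. Moreover $\norm{L_t}_\infty\le4$ and $\norm{L_t}_1\le4\min\{\tr R_t,N(t)\}$. Consequently
\begin{equation}\label{eq:L}
\begin{split}
\sum_{e\in\mathcal E_\omega}|H''_e|^2\le\norm L_2^2
&\le2\int_0^\infty\!\!\int_0^t\norm{L_t}_1\norm{L_{t'}}_\infty\,dt'\,dt\\
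&\le32\int_0^\infty t\,\min\{\tr R_t,N(t)\}\,dt .
\end{split}
\end{equation}

For each $t$ let $M_t$ be a greedy matching among all edges, with values $w_e(t)$. It does not depend on $\omega$. Let $g(\omega,t)$ be the number of its edges with $w_e(t)>\omega$. Every edge with $w_e(t)>\omega$ meets one of these, so a matching made of such edges has at most $2g(\omega,t)$ elements. The edges accepted in the first selection that satisfy $x_e>t$ form such a matching, and there are $\frac12\tr R_t$ of them. Thus $\tr R_t\le4g(\omega,t)$, and the right side of \eqref{eq:L} is at most
\[
128\int_0^\infty t\,\min\{g(\omega,t),N(t)\}\,dt .
\]
Now integrate over $\omega$. The left side of \eqref{eq:L} gives the sum in the statement. The integral $\int_0^\infty\min\{g(\omega,t),N(t)\}\,d\omega$ is the sum of the $N(t)$ largest values in $M_t$, or of all of them if there are fewer, and so it is at most $\nu(t)$.
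\end{proof}

For $1\le k<n$ let $\alpha_k=\xi_k-\xi_{k+1}\ge0$. We say that $e=\{i,j\}$ \emph{crosses} $k$ if $i\le k<j$. Then $\xi_e$ is the sum of the $\alpha_k$ over all $k$ crossed by $e$. Summation by parts gives
\begin{equation}\label{eq:abel}
G_x^\xi(H)=\sum_{k=1}^{n-1}\alpha_kG_k,\qquad G_k=\sum_{i\le k}\big(\lambda_i(X+H)-(X+H)_{ii}\big).
\end{equation}
Let $\Pi_{k,t}$ be the coordinate projection onto $\{i:|x_i-x_k|\le12t\}$. Count the indices $i\le k$ and the indices $i>k$ in this set, and let $r_k(t)$ be the smaller count. Put
\[
\mu_k(t)=\min\{\tr\Pi_{k,t}Q_t,\ r_k(t)\}.
\]

\begin{lem}\label{lem:cut}
For $1\le k<n$ we have
\[
G_k\le10\int_0^\infty\mu_k(t)\,dt+2\sum_{e\text{ crosses }k,\ x_e>0}\frac{|H''_e|^2}{x_e}.
\]
\end{lem}
\begin{proof}
Let $P$ be the projection onto the first $k$ coordinates. By Ky Fan's principle $G_k=\tr Z(X+H)$, where $Z=\tilde P-P$ for some projection $\tilde P$ of rank $k$. We have $\norm Z_\infty\le1$ and $\tr Z=0$. Expanding $Z^2$ shows that it commutes with $P$ and that
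\[
PZP=-PZ^2P,\qquad P^\perp ZP^\perp=P^\perp Z^2P^\perp .
\]
In particular $\tr Z^2=2\tr PZ^2=2\tr P^\perp Z^2$.

Put $d_i=|x_i-x_k|$, $D=\diag d$ and $\mathcal D=\tr DZ^2$. Since $X-x_k=(P-P^\perp)D$, we get $\tr ZX=-\mathcal D$. The block diagonal part of $Z$ is the difference of two positive semidefinite matrices with sum $Z^2$, so its pairing with $H$ is at most $\tr Z^2|H|$. Hence
\begin{equation}\label{eq:three}
G_k\le-\mathcal D+\tr Z^2|H|+2\Big|\sum_{i\le k<j}\overline{Z_{ij}}H'_{ij}\Big|+2\sum_{i\le k<j}|Z_{ij}||H''_{ij}| .
\end{equation}
We estimate the last three terms in turn, writing $\Pi=\Pi_{k,t}$.

First, $Q_t+(\Pi-\Pi^\perp)Q_t(\Pi-\Pi^\perp)=2\Pi Q_t\Pi+2\Pi^\perp Q_t\Pi^\perp$, so $Q_t\le2\Pi Q_t\Pi+2\Pi^\perp$. Next, $\tr PZ^2\le\tr P\Pi+\tr\Pi^\perp Z^2$, and likewise for $P^\perp$. Thus $\tr Z^2\le2r_k(t)+2\tr\Pi^\perp Z^2$. As $Z^2$ and $\Pi Q_t\Pi$ are positive contractions,
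\[
\tr Z^2\Pi Q_t\Pi\le\min\{\tr\Pi Q_t,\tr Z^2\}\le2\mu_k(t)+2\tr\Pi^\perp Z^2 .
\]
It follows that $\tr Z^2Q_t\le4\mu_k(t)+6\tr\Pi^\perp Z^2$. Since $\int_0^\infty\Pi_{k,t}^\perp\,dt=D/12$, we obtain
\[
\tr Z^2|H|\le4\int_0^\infty\mu_k(t)\,dt+\tfrac12\mathcal D .
\]

If $e=\{i,j\}$ crosses $k$, then $x_e=d_i+d_j$, so $(K_tV_t)_{ij}=0$ unless $d_i,d_j\le2t$. Therefore $P(K_tV_t)P^\perp=K_tB_t$ with $B_t=P\Pi V_t\Pi P^\perp$. The matrix $B_t$ is a contraction of rank at most $r_k(t)$, and $\norm{B_t}_1\le\norm{\Pi Q_t}_2\norm{V_t\Pi}_2=\tr\Pi Q_t$. So $\norm{B_t}_1\le\mu_k(t)$, and the term with $H'$ in \eqref{eq:three} is at most $6\int_0^\infty\mu_k(t)\,dt$.

Finally, for $x_e>0$ we have $2|Z_{ij}||H''_{ij}|\le\frac12x_e|Z_{ij}|^2+2|H''_e|^2/x_e$, and
\[
\sum_{i\le k<j}(d_i+d_j)|Z_{ij}|^2\le\sum_{i,j}d_i|Z_{ij}|^2=\mathcal D .
\]
When the three estimates are inserted into \eqref{eq:three}, the multiples of $\mathcal D$ cancel.
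\end{proof}

\begin{lem}\label{lem:near}
For all $t>0$ we have $\sum_k\alpha_k\mu_k(t)\le108\,t\,\nu(t)$.
\end{lem}
\begin{proof}
For $m\in\mathbb Z$ let $J_m=[12mt,12(m+1)t)$ and
\[
A_m=\{i:x_i\in J_{m-1}\cup J_m\cup J_{m+1}\},\qquad\beta_m=\sum_{i\in A_m}(Q_t)_{ii}.
\]
For $1\le j\le|A_m|/2$ let the edge $e_{m,j}$ join the $j$-th smallest and the $j$-th largest index of $A_m$, and put $c_{m,j}=\min\{1,(\beta_m-j+1)_+\}$.

If $x_k\in J_m$, then $A_m$ contains all $i$ with $|x_i-x_k|\le12t$. So $e_{m,j}$ crosses $k$ for every $j\le r_k(t)$, and
\[
\mu_k(t)\le\min\{\beta_m,r_k(t)\}=\sum_{j\le r_k(t)}c_{m,j}.
\]
Multiply by $\alpha_k$ and sum. All the edges $e_{m,j}$ satisfy $x_e\le36t$, and hence
\[
\sum_k\alpha_k\mu_k(t)\le\sum_{m,j}c_{m,j}\,\xi_{e_{m,j}}\le36t\sum_{m,j}c_{m,j}\,w_{e_{m,j}}(t).
\]
For $m$ in a fixed residue class modulo $3$ the sets $A_m$ are disjoint, so the edges $e_{m,j}$ form a matching. Their coefficients lie in $[0,1]$ and sum to at most $\sum\beta_m\le N(t)$, which is an integer. Each of the three classes therefore contributes at most $\nu(t)$ to the last sum.
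\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:defect}]
In the setting (H), formula \eqref{eq:abel} and the four lemmas give
\[
G_x^\xi(H)\le10\cdot108\,\I+2\cdot128\,\I\le4008\,T .
\]

In the setting (S) we pass from $A$ to the Hermitian matrix $\tilde A=\left(\begin{smallmatrix}0&A\\A^*&0\end{smallmatrix}\right)$, whose eigenvalues are $\pm s_i(A)$. The matrices $\tilde X,\tilde\Xi$ are simultaneously diagonalizable, with entries $\pm x_i$ and $\pm\xi_i$ at positions that we call $\pm i$. Both diagonals are nonincreasing in the order $+1,\dots,+n,-n,\dots,-1$. The defect of $\tilde H$ is $2G_x^\xi(H)$, and $\tilde H$ has two copies of each singular value $\sigma_l$.

Take a labelled matching of the positions $\pm i$, and split it in two according to the copy of $\sigma_l$ that each edge uses. An edge $\{+i,+j\}$ or $\{-i,-j\}$ has the same value as $\{i,j\}$. An edge $\{+i,-j\}$ has the value
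\[
(\xi_i+\xi_j)\psi(\sigma_l,x_i+x_j)\le\xi_i\psi(\sigma_l,x_i)+\xi_j\psi(\sigma_l,x_j).
\]
So each half is dominated by four labelled matchings in the setting (S): the positive pairs, the negative pairs, and the singletons coming from the positive and from the negative ends of the mixed edges. Thus $2G_x^\xi(H)\le4008\cdot8T$.

The last statement holds because the weights $\sigma_{l(e)}$ form a vector of norm at most $\norm H$.
\end{proof}

In dual form the theorem describes how far a near maximizer in von Neumann's inequality can be from a maximizer.

\begin{cor}\label{cor:stab}
For all ordered $x,\xi$ and all $\tau>0$ we have
\[
\vartheta_x^\xi(\tau/C_1)\le\inf\big\{\ip\xi x-\ip\Xi Y:\ \lambda(Y)=x,\ \norm{Y-X}\ge\tau\big\}\le\vartheta_x^\xi(\tau).
\]
\end{cor}
\begin{proof}
Call the infimum $a(\tau)$. The upper bound is Proposition \ref{prop:test}, 2. Let $\lambda(Y)=x$ and $\eta\ge0$, and choose $H$ with $\norm H_*=\eta$ and $\ip H{Y-X}=\eta\norm{Y-X}$. By von Neumann's inequality $\ip{\Xi+H}{Y}\le\ip{\Xi+H}X+G_\xi^x(H)$. Theorem \ref{thm:defect} and Proposition \ref{prop:dual} now give
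\[
\eta\norm{Y-X}-\ip\Xi{X-Y}\le G_\xi^x(H)\le4C_0(\vartheta_x^\xi)^*(\eta).
\]
Thus $a^*\le4C_0(\vartheta_x^\xi)^*$, and Lemma \ref{lem:invert} applies.
\end{proof}

The theorem can also be freed from $\xi$. It then becomes a majorization between spectra.

\begin{cor}
In the setting (H) let $H$ have zero diagonal. For a labelled matching $(M,l)$ as in Theorem \ref{thm:defect}, let $B$ be the matrix with $B_{ij}=B_{ji}=\sigma_{l(e)}$ for $e=\{i,j\}\in M$ and with all other entries zero. There is a probability distribution on these matrices such that $\lambda(X+H)$ is majorized by $\mathbb E\,\lambda(X+5C_0B)$.
\end{cor}
\begin{proof}
Let $\xi$ be ordered, and take $B$ from a labelled matching that attains $T$. Then $5C_0B$ is the matrix constructed in Proposition \ref{prop:test}, 1 for the weights $h_e=10C_0\sigma_{l(e)}$. Since $\psi(ch,a)\ge c\,\psi(h,a)$ for $c\ge1$, we get $G_x^\xi(5C_0B)\ge C_0T\ge G_x^\xi(H)$. By \eqref{eq:abel} this says that for every probability vector $(\alpha_k)$ some $B$ satisfies
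\[
\sum_{k=1}^{n-1}\alpha_k\sum_{i\le k}\big(\lambda_i(X+5C_0B)-\lambda_i(X+H)\big)\ge0 .
\]
By the minimax theorem for finite games there is one distribution of $B$ under which the inner sum has nonnegative expectation for every $k$. The traces are equal, so this is the asserted majorization.
\end{proof}

\section{Application to spectral functions}\label{sec:appl}

We can now prove \eqref{eq:intro1} and \eqref{eq:intro2}, in both settings.

\begin{thm}\label{thm:main}
Let $\Xi\in\partial F(X)$, $x=\lambda(X)$ and $\xi=\lambda(\Xi)$, and let $\tau>0$.
\begin{enumerate}
\item We have
\[
\max\big\{\rho_{f,x}^\xi(\tau),\tfrac19\Theta_x^\xi(\tau)\big\}\le\rho_{F,X}^\Xi(\tau)\le\rho_{f,x}^\xi(\tau)+C_0\,\Theta_x^\xi(\tau).
\]
\item With $m=\min\{\delta_{f,x}^\xi,\vartheta_x^\xi\}$ we have
\[
m(\tau/C_1)\le\delta_{F,X}^\Xi(\tau)\le m(\tau).
\]
\end{enumerate}
If $X=\diag x$ and $\Xi=\diag\xi$, then the lower bound in 1 and the upper bound in 2 already hold when $F$ is restricted to the union of the spaces $\M_M$.
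\end{thm}
\begin{proof}
We may assume that $X=\diag x$ and $\Xi=\diag\xi$. All moduli are nondecreasing by Lemma \ref{lem:moduli}, 1. Restriction to real diagonal matrices shows $\rho_{f,x}^\xi\le\rho_{F,X}^\Xi$ and $\delta_{F,X}^\Xi\le\delta_{f,x}^\xi$.

\emph{Claim} 1: By \eqref{eq:split} we have $\Delta_F^\Xi(X+H,X)\ge G_x^\xi(H)$, so Proposition \ref{prop:test}, 1 completes the lower bound. Now let $\norm H=\tau$. By Mirsky's inequality the first term in \eqref{eq:split} is at most $\rho_{f,x}^\xi(\tau)$. By Theorem \ref{thm:defect} the second is at most $C_0\Theta_x^\xi(\tau)$.

\emph{Claim} 2: The matrix $Y$ of Proposition \ref{prop:test}, 2 satisfies $F(Y)=F(X)$, so $\Delta_F^\Xi(Y,X)=\ip\Xi{X-Y}$. This completes the upper bound. For the lower bound we apply Claim 1 to $F^*=f^*\circ\lambda$ and the dual norm, at the point $\Xi$ with subgradient $X$. With Lemma \ref{lem:moduli}, 2 and Proposition \ref{prop:dual} this yields
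\[
(\delta_{F,X}^\Xi)^*=\rho_{F^*,\Xi}^X\le(\delta_{f,x}^\xi)^*+4C_0(\vartheta_x^\xi)^*\le(1+4C_0)\,m^* .
\]
Since $m(t)/t$ is nondecreasing and $2+4C_0\le C_1$, Lemma \ref{lem:invert} gives the claim.

The last statement holds because the diagonal matrices and the matrices of Proposition \ref{prop:test} lie in the spaces $\M_M$.
\end{proof}

\begin{rem}
In the setting (H) the matrices of Proposition \ref{prop:test} are real. The theorem therefore holds for real symmetric matrices with the same constants.
\end{rem}

We turn to the case where $f$ is the norm itself. Let $E$ be the completion of the finitely supported sequences in a symmetric norm. The unitary ideal $S_E$ is the completion of the finitely supported complex matrices in the norm $\norm{s(\cdot)}$. Let $B_E\subset S_E$ be the closure of the block diagonal matrices with blocks of size $2\times2$.

\begin{thm}\label{thm:ideal}
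For every such $E$, all $\tau>0$ and all $0<\varepsilon\le2$ we have
\[
\rho_{B_E}(\tau)\le\rho_{S_E}(\tau)\le C_1\rho_{B_E}(\tau),\qquad
\delta_{B_E}(\varepsilon/C_1)\le\delta_{S_E}(\varepsilon)\le\delta_{B_E}(\varepsilon).
\]
\end{thm}
\begin{proof}
Two of the inequalities hold because $B_E$ is a subspace. Let $\mathcal S_n\subset S_E$ be the space of $n\times n$ matrices, and let $\mathcal B_n\subset B_E$ consist of the first $n$ blocks. We work in the setting (S) with $f=\norm\cdot$.

Every space $\M_M$ embeds isometrically into $\mathcal B_n$. For $\norm x=1$ and $\xi\in\partial f(x)$, both ordered, Lemma \ref{lem:moduli}, 3 applied in $\M_M$ and the last statement of Theorem \ref{thm:main} give $\rho_{f,x}^\xi\le2\rho_{\mathcal B_n}$ and $\Theta_x^\xi\le18\rho_{\mathcal B_n}$. Theorem \ref{thm:main} and Lemma \ref{lem:moduli}, 3 applied in $\mathcal S_n$ then show
\[
\rho_{\mathcal S_n}\le K\rho_{\mathcal B_n},\qquad K=2+18C_0 .
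\]

By Lemma \ref{lem:known}, 3, the duals of $\mathcal S_n$ and $\mathcal B_n$ are the same spaces of matrices with the dual symmetric norm. Hence also $\rho_{\mathcal S_n^*}\le K\rho_{\mathcal B_n^*}$. Lemma \ref{lem:moduli}, 4 and Lemma \ref{lem:invert} turn this into
\[
\delta_{\mathcal S_n}(\varepsilon)\ge\delta_{\mathcal B_n}\big(\varepsilon/(K+1)\big)\ge\delta_{B_E}\big(\varepsilon/(K+1)\big).
\]
By density $\rho_{S_E}=\sup_n\rho_{\mathcal S_n}$ and $\delta_{S_E}(\varepsilon)\ge\inf_n\delta_{\mathcal S_n}(\varepsilon/2)$. Finally, $2(K+1)\le C_1$.
\end{proof}

It remains to see when the matching term is controlled by the moduli of $f$. For trace functions it always is. As a result every inequality of Pinsker type for a separable divergence has a matrix version, whatever the norm and the modulus.

\begin{prop}\label{prop:trace}
In the setting (H) let $\phi$ be convex and differentiable on an open interval $J$, let $\Omega\subset J^n$ be convex and permutation invariant, and let $\Phi$ be nondecreasing. Suppose that
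\[
\sum_i\big(\phi(y_i)-\phi(z_i)-\phi'(z_i)(y_i-z_i)\big)\ge\Phi(\norm{y-z})\qquad\text{for all }y,z\in\Omega .
\]
Then for all $X,Y$ with $\lambda(X),\lambda(Y)\in\Omega$ we have
\[
\tr\big(\phi(Y)-\phi(X)-\phi'(X)(Y-X)\big)\ge\Phi\big(\norm{Y-X}/(2C_1)\big).
\]
\end{prop}
\begin{proof}
We may replace $\Omega$ by the convex hull of the permutations of $x=\lambda(X)$ and $\lambda(Y)$. Let $f(y)=\sum\phi(y_i)$ on $\Omega$ and $f=\infty$ elsewhere, and let $\xi_i=\phi'(x_i)$. Then $\delta_{f,x}^\xi\ge\Phi$. By Theorem \ref{thm:main} it suffices to show $\vartheta_x^\xi(\tau)\ge\Phi(\tau/2)$.

Let $(M,h)$ be a weighted matching with $h_e\le x_e$. For $e=\{i,j\}\in M$ with $i<j$ put $q=\lfloor2x_e/h_e\rfloor\ge x_e/h_e$ and
\[
b(u)=\phi'(x_i-u)-\phi'(x_i-u-\tfrac{h_e}2)+\phi'(x_j+u+\tfrac{h_e}2)-\phi'(x_j+u).
\]
The sum of $b(u)$ over $u=0,h_e/2,\dots,(q-1)h_e/2$ telescopes and is at most $2\xi_e$. So one of these points, say $u_e$, satisfies $b(u_e)\le2\xi_eh_e/x_e$.

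Obtain $z$ from $x$ by moving the amount $u_e$ from coordinate $i$ to coordinate $j$, for each $e\in M$. Obtain $y$ in the same way with $u_e+h_e/2\le x_e$. Both vectors are averages of permutations of $x$, so they lie in $\Omega$, and $\norm{y-z}\ge\norm h/2$. By convexity of $\phi$,
\[
\Phi(\norm h/2)\le\sum_i\big(\phi'(y_i)-\phi'(z_i)\big)(y_i-z_i)=\sum_{e\in M}\frac{h_e}2b(u_e)\le\sum_{e\in M}\frac{\xi_e}{x_e}h_e^2 .\qedhere
\]
\end{proof}

For general $f$ the matching term is bounded by an integral of the type that occurs in \cite{AP}. This integral diverges for quadratic moduli, and there the matching term cannot be dropped.

\begin{prop}\label{prop:compare}
\begin{enumerate}
\item For ordered $x$ and $\xi\in\partial f(x)$ we have $\Theta_x^\xi(\tau)\le\int_1^\infty\rho_{f,x}^\xi(2r\tau)\,r^{-3}\,dr$.
\item Let $1<p<2$ and consider (H) with the $\ell_p$ norm. There is an $f$ with $\delta_{f,z}^\zeta(\tau)\ge\frac{p-1}{128}\tau^2$ for all $z$, all $\zeta\in\partial f(z)$ and all $\tau$, such that $\delta_{F,X}^\Xi(\tau)\le\lfloor n/2\rfloor^{1-2/p}\tau^2$ for some $X$, some $\Xi\in\partial F(X)$ and all small $\tau$.
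\end{enumerate}
\end{prop}
\begin{proof}
\emph{Claim} 1: Let $(M,h)$ satisfy $\norm h\le\tau$, and let $r\ge1$. For each $e\in M$ with $rh_e\ge x_e$, decrease the coordinate $\min e$ of $x$ by $2rh_e$, and call the result $y$. Let $\pi\in W$ swap the two coordinates of each of these edges, or change the sign in the case of a singleton. Since $f(y)=f(\pi y)\ge f(x)+\ip\xi{\pi y-x}$, we get
\[
\rho_{f,x}^\xi(2r\tau)\ge\Delta_f^\xi(y,x)\ge\ip\xi{\pi y-y}\ge r\sum_{e\in M:\ rh_e\ge x_e}\xi_eh_e .
\]
Divide by $r^3$ and integrate over $r\ge1$. The right side becomes $\sum_e\xi_e\psi(h_e,x_e)$.

\emph{Claim} 2: Let $x_i=2^{-i}$. If $i$ is the first index moved by a permutation $\pi$, then $\norm{\pi x-x}_2\ge2^{-i-1}$ and $\norm{\pi x-x}_1\le2^{2-i}$. Hence $\norm{\pi x-x}_p\le8\norm{\pi x-x}_2$ for all $\pi$. Define
\[
f(y)=\max_{\pi\in W}\Big[\ip{\pi x}{y-\pi x}+\tfrac1{128}\norm{y-\pi x}_p^2\Big].
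\]
The Bregman divergence of $\norm\cdot_p^2$ is at least $(p-1)\norm{y-z}_p^2$ \cite{BCL,KST}, and strong convexity is preserved by maxima. This gives the bound for $f$.

Since $\ip{\pi x}{x-\pi x}=-\frac12\norm{x-\pi x}_2^2$, we have $f(x)=0$. Also $f(y)\ge\ip x{y-x}$, so $\xi=x$ is a subgradient at $x$, and all quotients $\xi_e/x_e$ equal one. A matching with $\lfloor n/2\rfloor$ edges and equal small weights gives $\vartheta_x^\xi(\tau)\le\lfloor n/2\rfloor^{1-2/p}\tau^2$. Theorem \ref{thm:main} completes the proof.
\end{proof}

We finish with the resulting inequalities for the divergence itself, including the exact criteria for the quadratic case.

\begin{cor}
Let $\Xi\in\partial F(X)$, $x=\lambda(X)$ and $\xi=\lambda(\Xi)$. For all $Y\ne X$, with $\tau=\norm{Y-X}$, we have
\[
\min\big\{\delta_{f,x}^\xi,\vartheta_x^\xi\big\}(\tau/C_1)\le\Delta_F^\Xi(Y,X)\le\rho_{f,x}^\xi(\tau)+C_0\Theta_x^\xi(\tau).
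\]
Let $y$ range over $\R^n$, and let $(M,h)$ range over the weighted matchings with $x_e>0$ for all $e\in M$.
\begin{enumerate}
\item If $\kappa>0$ and
\[
\Delta_f^\xi(y,x)\ge\kappa\norm{y-x}^2,\qquad\sum_{e\in M}\frac{\xi_e}{x_e}h_e^2\ge\kappa\norm h^2
\]
for all $y$ and $(M,h)$, then $\Delta_F^\Xi(Y,X)\ge C_1^{-2}\kappa\norm{Y-X}^2$ for all $Y$. Conversely, if $\Delta_F^\Xi(Y,X)\ge\kappa\norm{Y-X}^2$ for all $Y$, then both conditions hold.
\item If $L>0$ and
\[
\Delta_f^\xi(y,x)\le L\norm{y-x}^2,\qquad\sum_{e\in M}\frac{\xi_e}{x_e}h_e^2\le L\norm h^2
\]
for all $y$ and $(M,h)$, then $\Delta_F^\Xi(Y,X)\le(1+C_0)L\norm{Y-X}^2$ for all $Y$. Conversely, if $\Delta_F^\Xi(Y,X)\le L\norm{Y-X}^2$ for all $Y$, then both conditions hold with $9L$ in place of $L$.
\end{enumerate}
\end{cor}
\begin{proof}
Everything follows from Theorem \ref{thm:main}. For the converses, the conditions on $h$ are homogeneous, so we may scale $h$ until $h_e\le x_e$ for all $e$. In 2 the bound on $\Delta_f^\xi$ makes $f$ differentiable at $x$. Then $\xi$ is fixed by every element of $W$ that fixes $x$, so edges with $x_e=0$ have $\xi_e=0$ and do not contribute to $\Theta_x^\xi$.
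\end{proof}

\end{document}
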